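Claude

*Autonomous unpublished manuscript*

FROM CLASS MEANS TO CLASS COVARIANCES: THE WORST-CASE LIMIT OF EFFICIENT HIDDEN-UNIT PLACEMENT AT FIXED WIDTH

ABSTRACT

A small network can explain data whose hidden features are hard to find. Extra width is the usual remedy. We determine how much it helps under worst-case input distributions. Fix a Lipschitz teacher with bounded preactivations, allow it an arbitrarily small error, fix the student's first-layer width $k$, and let the input dimension grow. The best loss that polynomial-time training can guarantee is the value of an explicit Gaussian estimation problem that involves only means and covariances. A semidefinite program approaches this value. Beating it by any additive constant is NP-hard, whatever weights and later layers the student uses. For one teacher unit and squared loss, the value is zero if the activation is monotone, bounded away from zero if it crosses some level three times, and $(\kappa+o(1))/k$ otherwise, with an explicit $\kappa>0$. The last case includes GELU and SiLU on ranges containing their minimum. For $t+a\sin t$ with $a>1$, on a range containing a full dip, the value at every width is one quarter of the squared dip depth. For a sum of two ReLUs, it is NP-hard at every fixed width to beat a constant predictor.

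## 1 INTRODUCTION

Representing a hidden feature and finding it are different problems. Anonymous (2026) studies the difference in a width-one network with activation $f_a(t)=t+a\sin t$, which loses monotonicity at $a=1$. At small output scale its loss ranks features by their class means and breaks ties by variance. At large scale it ranks them by margin. With one input coordinate, training follows this change after a short lag. At width two and with extra input coordinates, several of the predictions fail or remain unresolved.

We ask the underlying question for all training algorithms at once. Suppose a fixed small teacher explains the labels, and a student has $k$ first-layer units. How well can those units be placed in polynomial time?

Under worst-case inputs, efficient placement stops at the first two moments. Consider the distribution of the teacher's preactivations within a class. An efficient student can obtain features that behave like Gaussian measurements with the same mean and covariance. Obtaining more is NP-hard. The two bounds meet at every fixed width, so a question about all efficient algorithms becomes an estimation problem that does not involve the input dimension.

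- One formula gives the optimal polynomial-time loss for every Lipschitz task with bounded preactivations and every fixed width, allowing arbitrarily small slack in realizability (Theorem 1).
- In regression, this loss tends to zero with width exactly when any two level sets of the teacher are separated by a quadric. A sum of two ReLUs fails this test (Theorem 2, Corollary 1).
- For one unit there are three regimes. The middle one is a $1/k$ scaling law with an exact coefficient, although one unit already represents the target (Theorem 3).
- We find the exact value for the sine activation, and the exact error exponent for inner-versus-outer windows along an unknown direction (Corollaries 2 and 3).

## 2 SETTING AND THE GAUSSIAN VALUE

A *task* consists of a compact box $T\subset\mathbb R^r$ and a compact interval $Y$, both with rational endpoints, a Lipschitz teacher cost $c:T\times Y\to[0,\infty)$, and a Lipschitz student loss $\ell:Y\times Y\to[0,\infty)$. Fix $\alpha\ge\min c$, and write $[t]$ for the point of $T$ nearest to $t$. A distribution of $(x,y)\in\mathbb R^d\times Y$ is *$(\alpha,\delta)$-realizable at scale $M\ge1$* if some $U\in\mathbb R^{r\times d}$ with $\|U\|_F\le M$ satisfies

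$$\mathbb E\,c([Ux],y)\le\alpha+\delta,\qquad \mathbb E\,|Ux-[Ux]|^2\le\delta. \tag{1}$$

Nothing else is assumed about $x$.

A *width-$k$ predictor* is a function $h(x)=F(Wx)$, with any $W\in\mathbb R^{k\times d}$ and any Borel *head* $F:\mathbb R^k\to Y$. Its loss is $\mathbb E\,\ell(h(x),y)$. This covers every network that reads its input through $k$ first-layer units, with arbitrary weights, activations and later layers.

The *regression task* of a Lipschitz link $g:T\to Y$ has $c=|g(t)-y|$, $\ell=(h-y)^2$ and $\alpha=0$. A teacher network with $r$ first-layer units is such a link.

**The Gaussian problem.** Let $\Omega$ be the space of pairs $(y,\nu)$, with $y\in Y$ and $\nu$ a probability law on $T$. It is compact in the metric $|y-y'|+\mathrm W_1(\nu,\nu')$, where $\mathrm W_1$ is the Wasserstein distance. Write $\mu_\nu$ and $\Sigma_\nu$ for the mean and covariance of $\nu$. A *prior* is a probability law $\pi$ on $\Omega$. Its *cost* is $\mathbb E_\pi\int c(t,y)\,d\nu(t)$.

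A *design* is a finite list $L,\Theta_1,\dots,\Theta_J$ of $k\times r$ matrices. Given $(y,\nu)\sim\pi$, it produces the observation

$$Z=L\mu_\nu+\sum_{j=1}^J\Theta_j\xi_j,\qquad \xi_j\sim N(0,\Sigma_\nu)\ \text{independent}. \tag{2}$$

Define

$$\operatorname{Risk}_k(\pi)=\inf_{\text{design},\,F}\mathbb E\,\ell(F(Z),y),\qquad \rho_k(\alpha)=\sup_{\operatorname{cost}(\pi)\le\alpha}\operatorname{Risk}_k(\pi). \tag{3}$$

Both quantities are non-increasing in $k$. For a regression task we write $\rho_k(g)$. In that case a prior has cost zero exactly when $\nu$ is almost surely supported on the level set $g^{-1}(y)$.

**Proposition 1 (Matched moments).** *If two laws, supported on $g^{-1}(y_0)$ and $g^{-1}(y_1)$, have the same mean and covariance, then $\rho_k(g)\ge(y_0-y_1)^2/4$ for every $k$.*

*Proof.* Give the two pairs equal prior weight. Under every design, $Z$ is independent of $y$, so the risk is the variance of $y$. □

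## 3 THE FIXED-WIDTH THRESHOLD

**Theorem 1 (Optimal efficient loss).** *Fix a task, $\alpha$, a width $k\ge1$ and $\eta>0$.*

*(a) There are $\delta>0$, $B<\infty$ and a randomized polynomial-time algorithm with the following property. Given $M$ and $O(d)$ samples from any distribution that is $(\alpha,\delta)$-realizable at scale $M$, it returns, with probability at least $0.9$, a $BM$-Lipschitz width-$k$ predictor with loss at most $\rho_k(\alpha)+\eta$.*

*(b) Fix any $\delta>0$ and any prior $\pi$ of cost at most $\alpha$. Given $M$ and a finite mixture of labelled, possibly degenerate Gaussians with rational parameters, it is NP-hard to distinguish these cases:*

- *the mixture is $(\alpha,\delta)$-realizable at scale $M$;*
- *every width-$k$ predictor has loss at least $\operatorname{Risk}_k(\pi)-\eta$.*

*In particular, (b) holds with $\rho_k(\alpha)$ in place of $\operatorname{Risk}_k(\pi)$.*

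Constants depend on the fixed quantities and not on $d$. The time in (a) is polynomial in $d$, $\log M$ and the logarithm of the largest sample norm. Section 5 proves (a), and Appendix A proves (b).

A learner that beat $\rho_k(\alpha)$ by a constant would decide the problem in (b): run it on samples from the mixture and evaluate its predictor on fresh samples. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the value $\rho_k(\alpha)$ is therefore the infimum of the losses that polynomial-time learners can guarantee as $\delta\to0$.

The next result says when enough width removes the loss.

**Theorem 2 (Quadric criterion).** *For a Lipschitz link $g:T\to Y$, we have $\rho_k(g)\to0$ if and only if, for any two distinct nonempty level sets, some polynomial of degree at most two is positive on one and negative on the other.*

*Proof.* The first and second moments of the laws on a level set form a compact convex set. Two such sets are disjoint exactly when an affine functional strictly separates them. Such a functional is the expectation of a polynomial of degree at most two. If two of the sets meet, Proposition 1 bounds $\rho_k(g)$ away from zero.

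Suppose they are pairwise disjoint. The triples $(\mu_\nu,\Sigma_\nu,y)$ with $\nu$ supported on $g^{-1}(y)$ then form the graph of a function $y=G(\mu,\Sigma)$. The graph is compact, so $G$ is continuous. Extend it to a continuous $Y$-valued function of all pairs $(\mu,\Sigma)$.

For $k\ge r(J+1)$, one design reveals $(\mu,\xi_1,\dots,\xi_J)$. Predict $G(\mu,\widehat\Sigma)$, where $\widehat\Sigma=J^{-1}\sum_j\xi_j\xi_j^\top$. Uniformly in $\nu$, we have $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2=O(1/J)$. Since $G$ is bounded and uniformly continuous on bounded sets, the risk tends to zero uniformly over priors of cost zero. □

**Corollary 1 (Two ReLUs).** *For $g(t)=(\max(t_1,0)+\max(t_2,0))/2$ on $[-1,1]^2$, we have $\rho_k(g)\ge1/1600$ for every $k$.*

*Proof.* On the level $0.5$, put mass $1/2$ at $(0.5,0.5)$ and mass $1/4$ at each of $(1,-0.7)$ and $(-0.7,1)$. On the level $0.45$, put mass $49/148$ at each of $(0.9,0)$ and $(0,0.9)$, and mass $25/148$ at each of $(0.9,-0.74)$ and $(-0.74,0.9)$. Both laws are symmetric in the two coordinates, and both have

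$$\mathbb E(t_1+t_2)=0.65,\qquad \mathbb E(t_1^2+t_2^2)=0.995,\qquad \mathbb E\,t_1t_2=-0.225.$$

Proposition 1 applies. □

The hard instances built from this prior have two equally likely labels, so $1/1600$ is the loss of a constant predictor on them. No fixed width lets an efficient learner improve on that loss by a constant.

## 4 ONE UNIT AND THE SCALING LAW

Let $r=1$. A *zigzag* of $g$ is a quadruple $t_1<t_2<t_3<t_4$ with

$$g(t_1)=g(t_3)\ne g(t_2)=g(t_4).$$

Its *height* is $|g(t_1)-g(t_2)|$. By the intermediate value theorem, a zigzag exists exactly when $g-y$ changes sign at least three times for some $y$.

For a non-monotone link with no zigzag, define

$$A(g)=\sup\frac{|y-y'|}{|\log(\sigma'/\sigma)|}. \tag{4}$$

The supremum runs over pairs of laws on distinct level sets $g^{-1}(y)$ and $g^{-1}(y')$ that have a common mean and positive standard deviations $\sigma,\sigma'$. Appendix B shows that $\sigma\ne\sigma'$ for every such pair.

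**Theorem 3 (Three regimes).** *Let $g$ be $\Lambda$-Lipschitz on an interval $T$ of length $|T|$.*

1. *If $g$ is monotone, then $\rho_k(g)=0$ for every $k$.*
2. *If $g$ has a zigzag of height $H$, then $\rho_k(g)\ge H^2/4$ for every $k$.*
3. *Otherwise $0<A(g)\le\Lambda|T|/2$, and*

$$\lim_{k\to\infty}k\,\rho_k(g)=\frac{A(g)^2}{2}. \tag{5}$$

*If $g$ is $C^1$ and $g'$ has exactly one zero, at which it changes sign, then the third case applies and*

$$A(g)=\sup_{p<q,\ g(p)=g(q)}\ \frac{2(q-p)}{\big(|g'(p)|^{-1/2}+|g'(q)|^{-1/2}\big)^2}. \tag{6}$$

The proof is in Appendix B. Equation (6) covers GELU and SiLU when their minimum lies inside $T$. For $g(t)=t^2$ on $[-1,1]$, it gives $\rho_k\sim2/k$. A single unit has zero approximation error in these examples, so the power law comes entirely from computation.

The sine family passes directly from the first regime to the second. Its value is determined by the dip depth that bounds the class gap in Anonymous (2026):

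$$D(a)=2\big(\sqrt{a^2-1}-\arccos(1/a)\big).$$

**Corollary 2 (The sine unit).** *Let $a>1$ and $T\supseteq[\pi-2a,\pi+2a]$. For every $k\ge1$,*

$$\rho_k(f_a)=\frac{D(a)^2}{4}, \tag{7}$$

*and this value is asymptotic to $\frac89(a-1)^3$ as $a\downarrow1$.*

*Proof.* Put $\beta=\arccos(1/a)$ and $D=D(a)$. The activation has a local maximum $\pi+D/2$ at $\pi-\beta$ and a local minimum $\pi-D/2$ at $\pi+\beta$. Since $|f_a(t)-t|\le a$ and $D/2<a$, it takes the lower value again in $[\pi-2a,\pi-\beta)$ and the upper value again in $(\pi+\beta,\pi+2a]$. This is a zigzag of height $D$, which gives the lower bound.

Successive local maxima increase by $2\pi$, as do successive local minima. Hence $f_a(t)-f_a(t')\le D$ whenever $t<t'$. With extrema taken over $T$, the non-decreasing function

$$\tilde f(t)=\tfrac12\Big(\max_{t'\le t}f_a(t')+\min_{t'\ge t}f_a(t')\Big)$$

is therefore within $D/2$ of $f_a$. The mean $\mu$ of a law on $f_a^{-1}(y)$ lies between two points of that level set, so $|\tilde f(\mu)-y|\le D/2$. The design $Z=\mu$ with head $\tilde f$ gives the upper bound. □

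Thus an optimal efficient student uses one feature and flattens the dip. Additional units do not improve its worst-case guarantee.

Theorem 1 also covers classification. Take the windows $I=[-0.8,0.8]$ and $O=[-2,-1.2]\cup[1.2,2]$ of Anonymous (2026), now along an unknown direction in $\mathbb R^d$. Set $T=[-2,2]$ and $Y=[0,1]$. Let $c$ be the distance from $(t,y)$ to $(I\times\{0\})\cup(O\times\{1\})$, and let $\ell=|h-y|$, the error probability of a randomized classifier. Define $\beta_k$ by choosing $\lambda_k$ so that

$$\beta_k=\Pr(\chi_k^2>\lambda_k)=\Pr(\chi_k^2\le4\lambda_k/9).$$

**Corollary 3 (Inner versus outer windows).** *For this task, $\rho_k(0)\ge\beta_k$ for $k\ge1$, and $\rho_k(0)\le\beta_{k-1}$ for $k\ge2$. In particular $\rho_1(0)>0.41$, and*

$$\lim_{k\to\infty}-\tfrac1k\log\rho_k(0)=\tfrac12(z-1-\log z)\approx0.041,\qquad z=\tfrac45\log\tfrac94 .$$

The proof is in Appendix C.

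Table 1: Optimal polynomial-time loss at first-layer width $k$. Each row holds under the hypotheses of the cited statement.

| Teacher | Value | Statement |
|---|---|---|
| One monotone unit | $0$ | Theorem 3 |
| One GELU or SiLU unit | $(A^2/2+o(1))/k$ | Theorem 3 |
| One unit $t+a\sin t$, $a>1$ | $D(a)^2/4$ | Corollary 2 |
| Sum of two ReLUs | at least $1/1600$ | Corollary 1 |
| Inner-versus-outer windows | $e^{-\Theta(k)}$ | Corollary 3 |

## 5 TRAINING ATTAINS THE GAUSSIAN VALUE

We prove Theorem 1(a). Rescale so that $0\le\ell\le1$, and write $\rho=\rho_k(\alpha)$. It suffices to reach loss $\rho+4\eta$, and we may assume this is less than one.

**A finite list of schemes.** A *scheme* $S$ is a rational design together with a continuous, rational, piecewise linear head with finitely many pieces. Schemes give the same infimum in (3). Indeed, for a fixed design, every Borel head is an almost sure limit of such heads under the law of $Z$, and for a continuous head the loss is continuous in the design.

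Let $\Phi_S(y,\mu,\Sigma)$ be the expected loss of $S$ when the label is $y$ and (2) uses $(\mu,\Sigma)$. It is continuous on $Y\times\mathbb R^r\times\{\Sigma\succeq0\}$.

**Lemma 1.** *There are $\delta_0>0$ and a finite list of schemes such that every prior $\pi$ of cost at most $\alpha+\delta_0$ has $\mathbb E_\pi\Phi_S(y,\mu_\nu,\Sigma_\nu)<\rho+\eta$ for some listed $S$.*

*Proof.* The space of priors is compact in the weak topology, and the cost is continuous. The open sets $\{\pi:\mathbb E_\pi\Phi_S<\rho+\eta\}$ cover the compact set of priors with cost at most $\alpha$. Take a finite subcover. The complement of its union is compact, so it is empty or has minimum cost strictly above $\alpha$. □

**The relaxation.** Draw $n$ samples $(x_i,y_i)$, and let $T_\delta$ be a finite rational $\delta$-net of $T$. The variables are a matrix $\bar U\in\mathbb R^{r\times d}$, a symmetric $rd\times rd$ matrix $\Gamma$, and laws $\nu_1,\dots,\nu_n$ on $T_\delta$. We require

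$$\Gamma\succeq\operatorname{vec}(\bar U)\operatorname{vec}(\bar U)^\top,\qquad \operatorname{tr}\Gamma\le M^2. \tag{8}$$

Here $\operatorname{vec}$ stacks rows. Let $\Gamma[x]$ be the $r\times r$ matrix with entries $x^\top\Gamma^{jj'}x$, where $\Gamma^{jj'}$ are the $d\times d$ blocks of $\Gamma$. The remaining constraints are

$$\frac1n\sum_i\Big(|\bar Ux_i-\mathbb E_{\nu_i}t|+\|\Gamma[x_i]-\mathbb E_{\nu_i}tt^\top\|_F\Big)\le C\sqrt\delta,\qquad \frac1n\sum_i\mathbb E_{\nu_i}c(t,y_i)\le\alpha+C\sqrt\delta, \tag{9}$$

where $C$ depends only on the task.

For large $n$, this program is feasible with probability at least $0.97$. By Hoeffding's and Markov's inequalities, the empirical versions of the two quantities in (1) are then at most $\alpha+2\delta$ and $50\delta$. Take $\bar U=U$ and $\Gamma=\operatorname{vec}(U)\operatorname{vec}(U)^\top$. Let $\nu_i$ be the point mass at the net point $t_i$ nearest to $[Ux_i]$. The average of $|Ux_i-t_i|^2$ is $O(\delta)$, and $t_i$ is bounded, so (9) holds.

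The program is convex, and (8) bounds its domain. The ellipsoid method finds, in polynomial time, a point that satisfies (8) and satisfies (9) with $C+1$ in place of $C$.

Put $\mu_i=\bar Ux_i$ and $\Sigma_i=\Gamma[x_i]-\mu_i\mu_i^\top\succeq0$. For small $\delta$, Lemma 1 applies to the uniform prior on the pairs $(y_i,\nu_i)$. By (9), for all but an $O(\delta^{1/4})$ fraction of indices, $(\mu_i,\Sigma_i)$ is within $O(\delta^{1/4})$ of $(\mu_{\nu_i},\Sigma_{\nu_i})$. The finitely many functions $\Phi_S$ are bounded and uniformly continuous on compact sets. Hence, for small enough $\delta$, some listed scheme satisfies

$$\frac1n\sum_i\Phi_S(y_i,\mu_i,\Sigma_i)\le\rho+2\eta. \tag{10}$$

**Placing the units.** Draw independent centered Gaussian $r\times d$ matrices $\Xi_1,\dots,\Xi_J$ with covariance $\Gamma-\operatorname{vec}(\bar U)\operatorname{vec}(\bar U)^\top$, and set

$$W=L\bar U+\sum_j\Theta_j\Xi_j .$$

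For each $i$, the vector $Wx_i$ has exactly the law (2) with parameters $(\mu_i,\Sigma_i)$. The expected training loss of $F(Wx)$ is therefore the left side of (10). By Markov's inequality, the training loss is at most $\rho+3\eta$ with probability at least $\eta$.

By (8), $\mathbb E\|W\|_F^2\le B_0M^2$, where $B_0$ depends only on the list. So $\|W\|_F^2>2B_0M^2/\eta$ has probability at most $\eta/2$. Repeat the draw $O(1/\eta)$ times for every listed scheme, and keep the best predictor that obeys this norm bound. With probability at least $0.98$, its training loss is at most $\rho+3\eta$. It is $BM$-Lipschitz, with $B$ independent of $\delta$ and $d$. In particular, reading the samples to accuracy $\delta/M$ changes all losses by only $O(\delta)$.

**Generalization.** For a listed head, the sign of $F(Wx)-z$ at a given $(x,z)$ is determined by the signs of a bounded number of affine functions of $W$. Counting the cells of a hyperplane arrangement in $\mathbb R^{kd}$ shows that the class $\{x\mapsto F(Wx)\}$ has pseudo-dimension $O(d)$. The loss is bounded and Lipschitz. Standard uniform convergence (Anthony & Bartlett, 1999) then makes training and population losses agree within $\eta$, with probability at least $0.98$, for some $n=O(d)$. This proves (a). □

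## 6 WHERE THE RESULT APPLIES

The slack $\delta$ in Theorem 1(b) pays for a small Gaussian blur of the inputs and for rounding to rationals. Some restriction of this kind is needed against arbitrary heads. On a finite data set, one generic feature distinguishes all inputs, and the head can memorize their labels.

For students whose Lipschitz constant is comparable to the teacher's scale, the blur can be removed. Call a prior *rational* if it has finitely many atoms $(y,\nu)$, each $\nu$ has finite support, and all labels, points and weights are rational.

**Proposition 2 (Exactly realizable data).** *Fix $k$, $B$, $\eta>0$ and a rational prior $\pi$ of cost at most $\alpha$. Given a finite rational data set and $M$, it is NP-hard to distinguish the case where it is $(\alpha,0)$-realizable at scale $M$ from the case where every $BM$-Lipschitz width-$k$ predictor has loss at least $\operatorname{Risk}_k(\pi)-\eta$.*

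The proof is in Appendix A.4. The prior in Corollary 1 is rational, so this applies to noiseless data generated by two ReLUs.

The width is fixed while the dimension grows. The lower bounds do not cover widths polynomial in $d$, or skip connections that give later layers direct access to the input. They concern the worst input distribution, and a particular distribution can be much easier.

## 7 RELATED WORK

Training a three-node threshold network is NP-complete (Blum & Rivest, 1992), and fitting a realizable ReLU network at the teacher's width is NP-hard already for two units (Goel et al., 2021). Overparameterization can make training tractable. For quadratic activations, Livni et al. (2014) obtain error $O(1/k)$ at width $k$, the rate familiar from Barron (1993). Monotone Lipschitz units are learnable under general bounded input distributions (Kalai & Sastry, 2009; Kakade et al., 2011). Theorem 3 locates every Lipschitz unit relative to these cases and gives the optimal coefficient of $1/k$.

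Under structured input distributions, there are efficient methods for non-monotone units (Wu, 2022) and for broad classes of multi-index models (Bruna & Hsu, 2025; Diakonikolas et al., 2026). Class means and covariances are the statistics of classical inverse regression (Li, 1991; Cook & Weisberg, 1991).

The closest hardness result is that of Khot & Saket (2011). They show that an intersection of two halfspaces is hard to learn, even weakly, by any function of a fixed number of halfspaces. Our reduction uses tools from that line of work: smooth Label Cover (Khot, 2002), folding onto a subspace (Khot & Saket, 2011), and moment matching (Feldman et al., 2012). Guruswami et al. (2016) and Briët et al. (2017) use these tools to obtain exact NP-hardness thresholds for particular geometric problems.

The form of Theorem 1 follows Raghavendra (2008), who shows under the Unique Games Conjecture that one semidefinite relaxation is optimal for every constraint satisfaction problem. Its rounding by random projection is due to Raghavendra & Steurer (2009). The alternative between matched moments and a separating quadratic appears for Boolean predicates in Austrin & Håstad (2013).

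We add an exact threshold for every fixed task and width, a lower bound against arbitrary functions of $k$ real features, and the evaluations in Table 1. The step that permits arbitrary weights is Lemma 2, which decodes a whole subspace without a norm bound.

## 8 METHOD AND LIMITATIONS

All proofs are analytic. The only complexity-theoretic input is the standard hardness of Label Cover, and the Unique Games Conjecture is not used.

The algorithm is not gradient descent, and we do not show that gradient training attains $\rho_k$. Its constants come from compactness and are not explicit. Label noise is covered through $\alpha$, but we evaluate the formula only at $\alpha=0$. For teachers with several units that pass the quadric test, the possible decay rates of $\rho_k$ remain open.

## A HARDNESS OF PLACEMENT

We prove Theorem 1(b). Rescale so that $0\le\ell\le1$. It suffices to obtain the bound $\operatorname{Risk}_k(\pi)-3\eta$.

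### A.1 Label Cover and the choice of constants

A Label Cover instance is a bipartite graph between *vertices* $v\in V$ and *hubs* $u$, in which all vertices of $V$ have the same degree. Each edge $e=(u,v)$ carries a map $\psi_e$ from vertex symbols to hub symbols. An assignment satisfies $e$ if $\psi_e$ sends the symbol of $v$ to the symbol of $u$.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). *For every $\zeta>0$ there is an alphabet size $m$ for which it is NP-hard to distinguish instances where some assignment satisfies all edges (YES) from instances where no assignment satisfies more than a $\zeta$ fraction (NO).*

Following Khot (2002), we make the instance smooth. Fix an integer $K$. A new vertex is a $K$-tuple of old vertices, and its $R=m^K$ symbols are $K$-tuples of old symbols. A new edge chooses a position and an old edge at that position. Its hub records the position, the old hub and the other $K-1$ vertices. Its map applies the old map at that position and keeps the other entries. The new instance has three properties.

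1. YES and NO instances remain so. For NO instances, condition on the position and the other $K-1$ vertices to recover an assignment of the old instance.
2. Every fiber of every $\psi_e$ has at most $m$ elements.
3. Two distinct symbols have the same image under at most a $1/K$ fraction of the edges at any vertex. They differ at some position, and can collide only if that position is chosen.

Constants are chosen in the following order. Take a rational $s>0$ with $rs^2\le\delta$ and $\operatorname{Lip}(c)\,s\sqrt r\le\delta/2$. With $\Delta=\operatorname{diam}T$, put

$$\tau=\min\Big\{1,\frac{\eta s^3}{2k\Delta^3}\Big\},\qquad N=\frac{8}{\tau^2}\Big(1+\frac{16}{\tau}\Big)^k,\qquad \zeta=\frac{\eta}{2N}. \tag{11}$$

This fixes $m$. Then put $K=2\lceil64km^2/\tau^2\rceil^2$, which fixes $R$.

Finally, rational priors are dense among priors. Choose a rational prior $\pi'$ of cost at most $\alpha+\delta/2$ whose Wasserstein distance from $\pi$ is at most

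$$\frac{\eta}{\operatorname{Lip}(\ell)+\sqrt{Rk}/s}. \tag{12}$$

If $\pi$ is rational, take $\pi'=\pi$. None of these choices depends on the size of the instance.

### A.2 The input distribution

Let $d=rR|V|$. Write a vector $w\in\mathbb R^d$ in blocks $w_{v,i}\in\mathbb R^r$, one for each vertex $v$ and symbol $i$. For an edge $e=(u,v)$ and a hub symbol $j$, put

$$(\psi_ew)_j=\sum_{i:\ \psi_e(i)=j}w_{v,i}.$$

Let $\mathcal S$ be the subspace of vectors for which $\psi_ew$ is the same for all edges at the same hub $u$. Call this common value $w_u$. The orthogonal projection $P$ onto $\mathcal S$ is rational and computable in polynomial time.

To generate a sample, choose $v$ uniformly and $(y,\nu)\sim\pi'$. Draw independent $t_1,\dots,t_R\sim\nu$ and independent standard Gaussian vectors $G_1,\dots,G_R\in\mathbb R^r$. Set

$$\tilde x_{v,i}=t_i+sG_i,\qquad \tilde x_{v',i}=0\ \ (v'\ne v),\qquad x=P\tilde x. \tag{13}$$

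The law of $(x,y)$ is a rational mixture of $O(|V|)$ labelled Gaussians. Set $M=\lceil\sqrt{r|V|}\,\rceil$.

**YES instances.** Let the symbols $i(v)$ come from an assignment that satisfies all edges. Define $U$ by $Uw=\sum_vw_{v,i(v)}$. Each row of $U$ lies in $\mathcal S$, because all edges at a hub send the chosen symbols to the same hub symbol. Hence $UP=U$ and

$$Ux=t_{i(v)}+sG_{i(v)},\qquad \|U\|_F^2=r|V|.$$

Both $|Ux-[Ux]|$ and $|[Ux]-t_{i(v)}|$ are at most $s|G_{i(v)}|$. The choices of $s$ and $\pi'$ now give (1).

### A.3 NO instances

Fix any predictor $h(x)=F(Wx)$. Then $h(x)=F(WP\tilde x)$, and the rows of $WP$ span a subspace $\mathcal W\subseteq\mathcal S$ of dimension at most $k$.

Restrict $\mathcal W$ to the blocks of a vertex $v$. Let $Q_v$ have orthonormal rows spanning this restriction, and split it into column blocks $Q_{v,1},\dots,Q_{v,R}$ of $r$ columns each. Then

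$$\sum_i\|Q_{v,i}\|_F^2\le k. \tag{14}$$

On samples generated at $v$, the prediction is $F_v\big(\sum_iQ_{v,i}\tilde x_{v,i}\big)$ for some Borel function $F_v$. Call $v$ *peaked* if some $Q_{v,i}$ has operator norm at least $\tau$, and *flat* otherwise.

**Lemma 2 (Few peaked vertices).** *In a NO instance, at most an $\eta$ fraction of vertices is peaked.*

*Proof.* We first give each hub a short list of symbols. The space $\{w_u:w\in\mathcal W\}$ has dimension at most $k$. Equip it with the norm $\|f\|_\infty=\max_j|f_j|$. Call an element $f$ *sparse* if $\|f\|_\infty\le2$ and at most $8/\tau^2$ of its blocks have norm at least $\tau/2$.

Choose a maximal family of sparse elements at pairwise distances greater than $\tau/4$. By comparing volumes, it has at most $(1+16/\tau)^k$ members. The list of $u$ consists of all $j$ such that $|f_j|\ge\tau/2$ for some member $f$. It has at most $N$ entries. By maximality, every sparse element is within $\tau/4$ of a member. Therefore

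$$f\ \text{sparse and}\ |f_j|\ge3\tau/4\quad\Longrightarrow\quad j\ \text{is on the list}. \tag{15}$$

Now let $v$ be peaked. There are a symbol $i(v)$ and a vector $w\in\mathcal W$ with $\sum_i|w_{v,i}|^2=1$ and $|w_{v,i(v)}|\ge\tau$. Define

$$H_v=\{i:\|Q_{v,i}\|_{\rm op}\ge\tau/(8m)\}.$$

This set contains $i(v)$, and $|H_v|\le64km^2/\tau^2$ by (14). Outside $H_v$, we have $|w_{v,i}|<\tau/(8m)$. By property 3 and the choice of $K$, the map $\psi_e$ is injective on $H_v$ for at least half of the edges $e=(u,v)$ at $v$.

Fix such an edge. Each fiber has at most $m$ elements, of which at most one lies in $H_v$. So each block of $w_u$ is within $\tau/8$ of $w_{v,i}$ if its fiber contains $i\in H_v$, and within $\tau/8$ of zero otherwise. It follows that $\|w_u\|_\infty\le2$. Blocks of $w_u$ with norm at least $\tau/2$ come from distinct blocks $w_{v,i}$ with norm at least $3\tau/8$, and there are at most $8/\tau^2$ of those. Thus $w_u$ is sparse. Its block at $\psi_e(i(v))$ has norm at least $7\tau/8$, so that symbol is on the list of $u$ by (15).

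Assign $i(v)$ to each peaked vertex, and a uniformly random list entry to each hub with a nonempty list. If a fraction $p$ of vertices is peaked, the expected fraction of satisfied edges is at least $p/(2N)$. Hence $p\le2N\zeta=\eta$. □

**Lemma 3 (Flat vertices are Gaussian).** *Conditional on any flat vertex, the loss of $h$ is at least $\operatorname{Risk}_k(\pi)-2\eta$.*

*Proof.* Write $Q_i=Q_{v,i}$. The rows of $Q_v$ are orthonormal, so $G=\sum_iQ_iG_i$ is a standard Gaussian vector. Define

$$\varphi_y(z)=\mathbb E\,\ell(F_v(z+sG),y).$$

Differentiating the Gaussian density shows that the $j$th derivative of $\varphi_y$ along any unit vector is at most $\sqrt{j!}/s^j$ in absolute value. This needs no regularity of $F_v$. Given $(y,\nu)$, the loss at $v$ is

$$\Psi(y,\nu)=\mathbb E\,\varphi_y\Big(\sum_iQ_it_i\Big).$$

By (14), $\sum_i\|Q_i\|_{\rm op}\le\sqrt{Rk}$. Hence $\Psi$ is Lipschitz on $\Omega$ with constant $\operatorname{Lip}(\ell)+\sqrt{Rk}/s$. By (12), replacing $\pi'$ by $\pi$ changes its average by at most $\eta$.

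Next apply Lindeberg's method. Replace the $t_i$, one at a time, by independent vectors $\mu_\nu+\xi_i$ with $\xi_i\sim N(0,\Sigma_\nu)$. In a Taylor expansion about $\mu_\nu$, the terms of order at most two have equal expectations. Also $\mathbb E|t_i-\mu_\nu|^3\le\Delta^3$ and $\mathbb E|\xi_i|^3\le3^{3/4}\Delta^3$. The total change is at most

$$\frac{\sqrt6\,(1+3^{3/4})\Delta^3}{6s^3}\sum_i\|Q_i\|_{\rm op}^3\le\frac{2\Delta^3\tau k}{s^3}\le\eta .$$

What remains is $\mathbb E\,\ell(F_v(Z+sG),y)$ under $\pi$, where

$$Z=\Big(\sum_iQ_i\Big)\mu_\nu+\sum_iQ_i\xi_i .$$

After padding with zero rows, this is an observation of the form (2). For each fixed value of the independent vector $G$, the map $z\mapsto F_v(z+sG)$ is a head. The expectation is therefore at least $\operatorname{Risk}_k(\pi)$. □

Losses lie in $[0,1]$, so Lemmas 2 and 3 give total loss at least $\operatorname{Risk}_k(\pi)-3\eta$. Choosing $\pi$ near the supremum in (3) gives the last sentence of Theorem 1. □

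### A.4 Proof of Proposition 2

Use the same reduction with $\pi'=\pi$, and output (13) without the terms $sG_i$. This is a finite rational data set of size $O(|V|)$. For a YES instance, $Ux=t_{i(v)}$, so it is $(\alpha,0)$-realizable.

For a NO instance, let $h=F(Wx)$ be $BM$-Lipschitz, and let $Q$ have orthonormal rows spanning the row space of $W$. Since $h(x)=h(Q^\top Qx)$, we have $|h(x)-h(x')|\le BM|Q(x-x')|$. Restoring the blur moves $Qx$ by a vector whose mean squared norm is

$$s^2\|QP\|_F^2/|V|\le s^2k/|V|.$$

Since $M\le2\sqrt{r|V|}$, the loss changes by at most $2\operatorname{Lip}(\ell)Bs\sqrt{kr}$. The constant $s$ was chosen first, so we may make this at most $\eta$. Appendix A.3 then gives loss at least $\operatorname{Risk}_k(\pi)-4\eta$ on the unblurred data. Rescaling $\eta$ completes the proof. □

## B THE THREE REGIMES FOR ONE UNIT

For a law with mean $\mu$ and variance $\sigma^2$, and for any $p<q$,

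$$\mathbb E(t-p)(t-q)=\sigma^2-(\mu-p)(q-\mu). \tag{16}$$

In particular, the law on $\{p,q\}$ with mean $\mu\in(p,q)$ has variance $(\mu-p)(q-\mu)$.

**Monotone links.** Level sets are intervals, so $g(\mu_\nu)=y$. The design $Z=\mu_\nu$ with head $g$ has zero risk.

**Zigzags.** The function $(\mu-t_1)(t_3-\mu)-(\mu-t_2)(t_4-\mu)$ is positive at $\mu=t_2$ and negative at $\mu=t_3$. At its zero, the laws on $\{t_1,t_3\}$ and $\{t_2,t_4\}$ with mean $\mu$ have equal variances. Proposition 1 applies.

For the rest of this appendix, $g$ is non-monotone and has no zigzag.

**Lemma 4 (Nested level sets).** *Let $\nu,\nu'$ be supported on the levels $y\ne y'$, with common mean $\mu$ and $0<\sigma\le\sigma'$. There are $p'<p<\mu<q<q'$ with $g(p)=g(q)=y$, $g(p')=g(q')=y'$ and*

$$\sigma^2\le(\mu-p)(q-\mu)<(\mu-p')(q'-\mu)\le\sigma'^2 .$$

*Proof.* Let $p,q$ be the extreme points of the support of $\nu$. Suppose the support of $\nu'$ meets $(p,q)$. It then lies inside $(p,q)$, since a point outside would complete a zigzag. For the same reason, no point of the support of $\nu$ lies between its extreme points $p''<q''$. Now (16) gives $\sigma^2>(\mu-p'')(q''-\mu)\ge\sigma'^2$, a contradiction.

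So the support of $\nu'$ avoids $[p,q]$. It has points on both sides, because its mean lies in $(p,q)$. Let $p',q'$ be the nearest ones and apply (16). □

**The constant is positive and finite.** In Lemma 4, put $b=\min(p-p',q'-q)$. Then $|y-y'|\le\Lambda b$ and

$$\sigma'^2\ge(\mu-p+b)(q-\mu+b)\ge(\sigma+b)^2.$$

Hence $|y-y'|\le\Lambda(\sigma'-\sigma)\le\Lambda\sigma'\log(\sigma'/\sigma)$. Since $\sigma'\le|T|/2$, we obtain $A\le\Lambda|T|/2$.

Because $g$ is not monotone, some $\mu$ has a point on each side where $g$ is smaller than $g(\mu)$, or a point on each side where it is larger. Two different levels are then attained on both sides of $\mu$. Thus $A>0$.

**Upper bound.** For $k\ge2$, use the design that reveals $\mu$ and $\xi_1,\dots,\xi_{k-1}$. Put $\hat\sigma^2=\sum_j\xi_j^2/(k-1)$. Almost surely, $\hat\sigma=0$ exactly when $\sigma=0$. In that case predict $g(\mu)$, which is correct. Otherwise predict $G(\mu,\log\hat\sigma)$, clipped to $Y$, where

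$$G(\mu,\theta)=\inf\{y'+A|\theta-\log\sigma'|\}.$$

The infimum runs over levels $y'$ and laws on $g^{-1}(y')$ with mean $\mu$ and standard deviation $\sigma'>0$. The strict sublevel sets of $G$ are projections of countable unions of compact sets, so $G$ is Borel. It is $A$-Lipschitz in $\theta$, and (4) gives $G(\mu,\log\sigma)=y$ at the true parameters. Therefore

$$\rho_k(g)\le\frac{A^2}{4}\,\mathbb E\log^2\frac{\chi^2_{k-1}}{k-1}=\frac{A^2+o(1)}{2k}.$$

The last step uses that $\log(\chi_n^2/n)$ has mean $O(1/n)$ and variance $(2+o(1))/n$.

**Lower bound.** Fix $0<A'<A$ and take a pair in (4) with ratio greater than $A'$. Apply Lemma 4. Replacing $g$ by $-g$ if needed, assume $y<y'$. Shrink $[p',p]$ and $[q,q']$ to subintervals with the same endpoint values on which $y\le g\le y'$. Put

$$\theta_0=\tfrac12\log\big((\mu-p)(q-\mu)\big),\qquad \theta_1=\tfrac12\log\big((\mu-p')(q'-\mu)\big).$$

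Neither step decreases the ratio, so $(y'-y)/(\theta_1-\theta_0)>A'$.

For $\theta\in[\theta_0,\theta_1]$, consider the arc $(\mu-t)(t'-\mu)=e^{2\theta}$ in the rectangle $(t,t')\in[p',p]\times[q,q']$. At one end, $t=p$ or $t'=q'$, so $g(t)\le g(t')$. At the other, $t=p'$ or $t'=q$, so $g(t)\ge g(t')$. Hence $g(t)=g(t')$ somewhere on the arc. Choose the solution with smallest $t$, which is a Borel choice.

Let $\phi(\theta)$ be the common value, and let $\nu_\theta$ be the law on $\{t,t'\}$ with mean $\mu$. It has standard deviation $e^\theta$. By (4), $\phi$ is $A$-Lipschitz. Also $\phi(\theta_0)=y$ and $\phi(\theta_1)=y'$.

Choose a $C^1$ density $\omega$ on $[\theta_0,\theta_1]$ that vanishes at the endpoints, has finite Fisher information $I(\omega)$, and is close enough to uniform in $L^1$ that $\int\phi'\omega>A'$. Drawing $\theta\sim\omega$ and taking $(\phi(\theta),\nu_\theta)$ defines a prior of cost zero.

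The mean $\mu$ is constant under this prior. Every observation (2) therefore has the law of a fixed affine image of $k$ independent $N(0,e^{2\theta})$ variables. These have Fisher information $2k$ about $\theta$. The van Trees inequality (Gill & Levit, 1995) states that every estimator $\hat\phi$ based on them satisfies

$$\mathbb E\big(\hat\phi-\phi(\theta)\big)^2\ge\frac{(\int\phi'\omega)^2}{2k+I(\omega)} .$$

So $\liminf k\rho_k(g)\ge A'^2/2$. Letting $A'\uparrow A$ proves (5).

**The explicit coefficient.** Under the hypothesis of (6), every level set has at most two points $p(y)<q(y)$, and these pairs are nested. Thus there is no zigzag. For fixed $\mu$, the levels with $p<\mu<q$ form an interval. On it, $\theta(y)=\frac12\log((\mu-p)(q-\mu))$ is monotone, and Cauchy–Schwarz gives

$$|\theta'(y)|=\frac12\left(\frac1{(\mu-p)|g'(p)|}+\frac1{(q-\mu)|g'(q)|}\right)\ge\frac{\big(|g'(p)|^{-1/2}+|g'(q)|^{-1/2}\big)^2}{2(q-p)} .$$

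Equality holds for one $\mu\in(p,q)$. By the mean value theorem, $A$ is the supremum of $1/|\theta'(y)|$ over $\mu$ and $y$. This is (6), and Theorem 3 is proved. □

## C THE WINDOW TASK

**Lower bound.** Take the uniform law on $\{\pm0.8\}$ with label $0$ and the uniform law on $\{\pm1.2\}$ with label $1$. Both means vanish. Every design therefore reveals at most $k$ independent Gaussian samples, with variance $0.64$ or $1.44$ according to the label. The test $\sum_j\xi_j^2>0.64\lambda_k$ is a likelihood-ratio test whose two error probabilities equal $\beta_k$. It is the Bayes test for suitable prior weights, so $\rho_k(0)\ge\beta_k$.

**Upper bound.** Observe $\mu$ and $k-1$ Gaussian samples. If $|\mu|>0.8$, the label is $1$. Otherwise put $b=0.64-\mu^2$. Label $0$ forces $\sigma^2\le b$. Label $1$ forces $\sigma^2\ge1.44-\mu^2$, which is positive and at least $9b/4$. Predict $1$ exactly when $\sum_j\xi_j^2>\lambda_{k-1}b$. Both error probabilities are at most $\beta_{k-1}$.

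**The constants.** For a standard Gaussian $G$, both $\Pr(|G|>0.81)$ and $\Pr(|G|\le0.54)$ exceed $0.41$. Since $0.54=\frac23\cdot0.81$, every threshold has one error probability above $0.41$. Thus $\beta_1>0.41$.

By Cramér's theorem, $\chi_k^2/k$ has rate function $\frac12(z-1-\log z)$. The two tails defining $\beta_k$ have equal rates when this function agrees at $z$ and $9z/4$. That happens at $z=\frac45\log\frac94$, which proves Corollary 3. □
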